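\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OF}{\mathrm{OF}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Modulo Sampling: Order-Optimal Performance Guarantees at Every Bit Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies how accurately a $b$-bit modulo analog-to-digital converter (ADC) with oversampling factor $\OF$ can represent a bandlimited signal. Bernardo, Shah and Eldar gave a mean squared error (MSE) guarantee of order $2^{-2b}\OF^{-3}$, assuming $b>3$, $\OF>3$ and one extra bit of folding information per sample. We analyze two systems that use no folding information. In the first, the input gain is dithered by an arbitrarily small fixed relative amount. For every $b\ge1$, every $\OF$ bounded away from $1$ and every bandlimited signal of amplitude at most $A$, we prove that the MSE is at most $CA^2 2^{-2b\,\OF}$, with $C$ independent of $b$ and $\OF$. The bound includes unfolding failures, and the decoder reads a finite window of samples. No system with the same bit rate and a finite-window decoder has worst-case MSE below $A^2 2^{-2b\,\OF}/(2\pi e)$. The loss is thus a bounded number of bits per Nyquist interval, whereas earlier guarantees for oversampled modulo ADCs lose bits at every sample. The second system is the fixed-gain converter of Bernardo, Shah and Eldar. For it, an explicit recursion unfolds without error for $b>3$ and $\OF>1$, with an MSE that is exponentially small in $\OF$. The order-optimal guarantee extends to weak and strong signals in separate bands.
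\end{abstract}

\begin{IEEEkeywords}
Modulo ADC, quantization, dither, consistent reconstruction, rate--distortion bound.
\end{IEEEkeywords}

\section{Introduction}

An ADC with few output levels must choose between a wide input range and a fine step. A modulo ADC avoids this choice by reducing the input modulo $2\lambda$ before quantizing it. A smaller threshold $\lambda$ gives a finer step, but it leaves more folds for the decoder to undo using the redundancy of oversampling. A $b$-bit converter at oversampling factor $\OF$ emits $b\,\OF$ bits per Nyquist interval. The natural benchmark for its MSE is therefore $2^{-2b\,\OF}$, the accuracy of a Nyquist-rate converter with $b\,\OF$ bits of resolution.

Without quantization, unfolding is well understood. It can be done by higher-order differences \cite{BKR} and, at every rate above the Nyquist rate, by linear prediction \cite{RO}. It is stable under an a priori energy bound and unstable without one \cite{RS}.

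With quantization, the known guarantees fall short of the benchmark. Bernardo, Shah and Eldar \cite[Theorem~1]{BSE} consider a dithered converter that also outputs one bit of folding information per sample. For $b>3$, $\OF>3$ and amplitude $A$, their best choice of threshold gives
\begin{equation}\label{eq:bse}
\mathrm{MSE}=\frac{A^2}{\OF\,(\OF-2)^2\,(2^b-2)^2}.
\end{equation}
Yan et al.\ \cite{Yan} allow a threshold of order $A\,\OF^{-N}$ for any difference order $N<b$, which still gives polynomial decay in $\OF$.

The two works closest to ours obtain exponential decay in other models. Ordentlich et al.\ \cite{Ord} treat stationary Gaussian inputs. They come within a fixed number of bits \emph{per sample} of the rate--distortion function, with the distortion conditioned on correct unfolding. Boufounos \cite{Bou} treats vectors in $\R^K$ observed through independent Gaussian projections and a one-bit periodic quantizer.

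This paper attains the benchmark up to a constant factor, for deterministic signals on a uniform sampling grid. Its contributions are as follows.
\begin{enumerate}
\item We add a small random gain in front of the modulo operator and prove the bound $CA^22^{-2b\,\OF}$ for every bounded bandlimited input (Theorem~\ref{thm:main}). The converter is memoryless and may have a single bit. It needs no folding information, no initial unfolded samples and no decay of the input. Theorem~\ref{thm:converse} gives a matching lower bound.
\item For the converter of \cite{BSE}, with the folding bit removed and nothing added, we replace the factor $(\OF-2)^{-2}$ in \eqref{eq:bse} by one that is exponentially small in $\OF$ (Theorem~\ref{thm:fixed}). The exponent is within $\frac12\log_2b+4$ bits per sample of the benchmark, and the decoder is efficient.
\item If the input occupies a fraction $\mu$ of the band, the optimal order is $2^{-2b\,\OF/\mu}$, and the first converter attains it (Theorem~\ref{thm:multi}).
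\end{enumerate}

Section~\ref{sec:setup} describes the two systems and their decoders, and Section~\ref{sec:guarantees} states the guarantees. Section~\ref{sec:case} treats weak and strong signals, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices and do not rely on the results of \cite{BSE}.

\emph{Notation:} Time is measured in Nyquist intervals. We abbreviate $L=\OF$ and $M=2^b$. The sampling instants are $t_n=n/L$, and $f[n]=f(t_n)$. The centered modulo operator $\mathcal M_\lambda$ takes values in $[-\lambda,\lambda)$. We put $\sinc x=\sin(\pi x)/(\pi x)$. The space $\mathcal B_\sigma$ consists of the entire functions of exponential type at most $\sigma$ that are real and bounded on $\R$. Its members satisfy $\|f'\|_\infty\le\sigma\|f\|_\infty$ (Bernstein's inequality) and $|f(z)|\le\|f\|_\infty e^{\sigma|\operatorname{Im}z|}$.

\section{Problem Setup and Recovery Methods}\label{sec:setup}

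Let $\Omega\subset[-\pi,\pi]$ be a symmetric union of $n_\Omega$ disjoint closed intervals of positive length, with total length $2\pi\mu$. Let $\mathcal F_A(\Omega)$ be the set of $f\in\mathcal B_\pi$ with $\|f\|_\infty\le A$ whose distributional Fourier transform is supported in $\Omega$. Put
\[
a=\frac{L\ln M}{\mu},\qquad\text{so that}\qquad e^{-2a}=2^{-2b\,\OF/\mu}.
\]
Until Section~\ref{sec:case} we take $\Omega=[-\pi,\pi]$, so $\mu=1$, and write $\mathcal F_A$.

\subsection{Modulo ADC With Gain Dither}

Fix a depth $\alpha\in(0,1]$. Let $\gamma_n$ be uniform on $[1,1+\alpha]$ and $\delta_n$ uniform on $[0,1)$, all independent and known to the decoder. With step $\Delta$, the converter outputs
\begin{equation}\label{eq:adc}
q[n]=\Big\lfloor\frac{\gamma_nf[n]}{\Delta}+\delta_n\Big\rfloor\bmod M.
\end{equation}
Up to a relabeling of the levels, this is a uniform $b$-bit quantizer applied to $\mathcal M_\lambda(\gamma_nf[n]+\Delta\delta_n)$, where $\lambda=M\Delta/2$. The input is deterministic, and expectations are over the dither.

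\subsection{Signal Recovery With Gain Dither}\label{sec:decoder}

We use a finite version of consistent reconstruction \cite{TV,Bou}. Put $\eta=\Delta/L$. Fix a finite set $\mathcal N\subset\mathcal F_A(\Omega)$ that approximates every member of $\mathcal F_A(\Omega)$ to within $\eta$, uniformly on $[-a^3,a^3]$. Such a set exists by Bernstein's inequality and the Arzel\`a--Ascoli theorem.

A candidate $g\in\mathcal N$ \emph{passes} if, for every $n$ with $|t_n|\le a^3$, some input value within $\eta$ of $g(t_n)$ would have produced $q[n]$ in \eqref{eq:adc}. At least one candidate passes. On $[0,1)$, the estimate $\hat f$ is the first that does. On $[k,k+1)$, the same rule is applied with the window and the candidates translated by $k$.

\subsection{Modulo ADC With Fixed Gain}\label{sec:fixed}

The second system is that of \cite{BSE} without its folding bit. The input is $f\in\mathcal F_A\cap L^1(\R)$. The folded sample $\mathcal M_\lambda(f[n])$ receives an independent triangular dither supported on $[-\Delta,\Delta]$. It then enters a $b$-bit quantizer of step $\Delta=2\lambda/(2^b-2)$, which is never overloaded. The output satisfies
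\begin{equation}\label{eq:noise}
y[n]\equiv f[n]+\epsilon[n]\pmod{2\lambda},\qquad|\epsilon[n]|\le\frac{3\lambda}{2^b-2},
\end{equation}
and $\epsilon[n]$ is zero-mean white noise of variance $\lambda^2/(2^b-2)^2$ \cite{GS}.

As in \cite{BSE}, the decoder knows an index $n_0$ before which no sample is folded. It sets $\hat v[n]=y[n]$ for $n<n_0$. For $n\ge n_0$ it unfolds by prediction, as in \cite{Ord,RO}:
\begin{equation}\label{eq:rec}
\hat v[n]=\mathcal M_\lambda\big(y[n]+P_n\big)-P_n,\qquad P_n=\sum_{j=1}^K\tilde g_j\,\hat v[n-j].
\end{equation}
The coefficients $\tilde g_j$ are given in Appendix~\ref{app:fixed}. The estimate $\hat f[n]$ is obtained from $\hat v$ by an ideal lowpass filter with cutoff $\pi/L$.

\section{Recovery Guarantees and Computational Complexity}\label{sec:guarantees}

\subsection{MSE Guarantee With Gain Dither}

A wrong candidate is exposed only at instants where it differs appreciably from the input. The following lemma shows that there are many such instants, even close to the Nyquist rate.

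\begin{lemma}\label{lem:persist}
For every $\kappa\in(0,1]$ there are $B\ge1$ and $c_0,v_0>0$ with the following property. Let $L\ge1+\kappa$, let $H\in\mathcal B_{\pi(1+\kappa/4)}$ satisfy $0<\|H\|_\infty\le S$, and let $v\ge v_0$. If $|H(t)|\ge Se^{-v}$, then at least $c_0vL$ instants $t_n\in[t-Bv,t)$ satisfy $|H(t_n)|\ge Se^{-Bv}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:persist}.\end{proof}

Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $\kappa,\alpha\in(0,1]$. There are constants $s$ and $C$, depending only on $\kappa$ and $\alpha$, such that the following holds. Let $b\ge1$, $\OF\ge1+\kappa$ and $\Delta=2e^sA\,\OF\,2^{-b\,\OF}$. Then, for every $f\in\mathcal F_A$ and every $k\in\Z$, the decoder of Section~\ref{sec:decoder} satisfies
\[
\E\sup_{k\le t<k+1}|\hat f(t)-f(t)|^2\le CA^2\,2^{-2b\,\OF}.
\]
\end{theorem}
\begin{proof}See Appendices~\ref{app:aux} and~\ref{app:main}.\end{proof}

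The idea is a balance between two counts. At accuracy $\eta$ there are about $A/\eta$ candidates per Nyquist interval. Because of the gain dither, a distant candidate matches each output with probability about $1/M$, so it survives a Nyquist interval with probability about $M^{-L}$. Our choice of $\Delta$ makes the product a small constant. The Brascamp--Lieb inequality makes this count rigorous at the cost of a constant factor per Nyquist interval.

That cost accumulates along the window and would hide a short burst of unfolding errors. We therefore apply the count only around a burst, in the manner of Peierls' contour argument \cite{Pei}. By Lemma~\ref{lem:persist}, a burst either lasts long or passes through many samples of intermediate size, and both possibilities are very unlikely.

No other encoder improves the order of the bound.

\begin{theorem}\label{thm:converse}
Consider any encoder that maps the whole signal to $b$-bit words $q[n]$, $n\in\Z$, possibly using randomness shared with the decoder. Suppose that, for some finite $T$, the estimate $\hat f(t)$ depends only on this randomness and on the words with $|t_n-t|\le T$. Then
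\[
\sup_{f\in\mathcal F_A\cap L^1}\ \sup_{t\in\R}\ \E|\hat f(t)-f(t)|^2\ge\frac{A^2}{2\pi e}\,2^{-2b\,\OF}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:converse}, which adapts Shannon's lower bound to a peak constraint.\end{proof}

Compared with \eqref{eq:bse}, Theorem~\ref{thm:main} replaces $2^{-2b}\OF^{-3}$ by $2^{-2b\,\OF}$ and drops the conditions $b>3$ and $\OF>3$. The two theorems also settle the value of an extra bit per sample for finite-window decoders. Up to a constant factor, no use of that bit, including folding information, beats adding it to the quantizer in \eqref{eq:adc}.

The scheme of \cite{Ord} reserves a margin of $\delta$ bits per sample to keep unfolding failures rare. Its conditional distortion exceeds the benchmark by a factor of about $2^{2\delta\,\OF}$. In Theorem~\ref{thm:main} this factor is a constant, failures are counted, and the input need not be Gaussian.

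The use of a randomized periodic quantizer as a hash, analyzed through collision probabilities and a covering, is due to Boufounos \cite{Bou}. With $K\cdot\OF$ one-bit Gaussian measurements, his squared error is $\mathcal O(Kc^{\OF})$ for any $c>1/2$. This is half the exponent of Theorem~\ref{thm:main}, although his guarantee holds for all inputs simultaneously and ours holds for each fixed input. Sigma-Delta modulators also achieve exponential accuracy \cite{Gun,DGK}. They use analog feedback, and the exponents proved in those papers are below the benchmark.

\textbf{\textit{Remark:}} Some change to the fixed-gain converter is needed for Theorem~\ref{thm:main}. If $\lambda\le A$, then $\mathcal F_A$ contains two constants that differ by a multiple of $2\lambda$ and by at least $A$. With a fixed gain they give the same outputs and the same folding bits.

\subsection{MSE Guarantee With Fixed Gain}

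For decaying inputs, the fixed-gain converter is also exponentially accurate. Define
\[
E_b=\max\big\{\tfrac1{10},\ b-\tfrac12\log_2b-4\big\}.
\]

\begin{theorem}\label{thm:fixed}
Let $b>3$, $\OF>1$ and $\lambda=1300\,bA\,2^{-E_b(\OF-1)}$. There is an explicit filter of length $K=\mathcal O(b^2\OF^3)$ for which \eqref{eq:rec} returns $\hat v[n]=f[n]+\epsilon[n]$ for all $n$, every $f\in\mathcal F_A\cap L^1$ and every realization of the dither. Consequently,
\[
\E|\hat f[n]-f[n]|^2=\frac{(1300\,bA)^2}{\OF\,(2^b-2)^2}\,2^{-2E_b(\OF-1)}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:fixed}.\end{proof}

The filter must be very small in the signal band, and its $\ell_1$ norm must be small enough to keep the noise \eqref{eq:noise} below $\lambda$. A similar trade-off underlies the Sigma-Delta filters of \cite{Gun,DGK}. A difference of order $N$ has $\ell_1$ norm $2^N$, which limits $N$ and causes the polynomial rates in \cite{BKR,Yan}. We use instead a function whose modulus drops by an exponential factor at the band edges. The exponent satisfies $E_b/b\to1$, and the bound is below \eqref{eq:bse} as soon as $2^{E_b(\OF-1)}>1300\,b\,(\OF-2)$.

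\subsection{Computational Complexity}

The recursion \eqref{eq:rec} takes $\mathcal O(b^2\OF^3)$ arithmetic operations per sample. The decoder of Theorem~\ref{thm:main} has a delay of $\mathcal O((b\,\OF)^3)$ Nyquist intervals, and its cost per interval does not depend on the duration of the signal. It is an exhaustive search, however, and we do not claim an efficient implementation. We have also made no attempt to keep its constants $s$ and $C$ small.

\section{Case Study: Weak and Strong Signals in Separate Bands}\label{sec:case}

Empty parts of the spectrum improve the exponent. Only the step and the decoder have to be adapted.

\begin{theorem}\label{thm:multi}
For every $\Omega$ as in Section~\ref{sec:setup}, Theorem~\ref{thm:main} holds on $\mathcal F_A(\Omega)$ with $\Delta=2e^sA\,\OF\,2^{-b\,\OF/\mu}$ and the bound $CA^22^{-2b\,\OF/\mu}$. Here $s$ and $C$ depend only on $\kappa$, $\alpha$ and $\Omega$. Theorem~\ref{thm:converse} holds on $\mathcal F_A(\Omega)$ with the bound $\mu A^22^{-2b\,\OF/\mu}/(2\pi e)$.
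\end{theorem}
\begin{proof}Appendices~\ref{app:aux}--\ref{app:converse} treat a general $\Omega$.\end{proof}

Let $f=f_1+f_2\in\mathcal F_A(\Omega)$, where the bounded components have spectra in fixed disjoint closed sets $\Omega_1$ and $\Omega_2$. Take an integrable filter $\varphi_i$ whose response is $1$ near $\Omega_i$ and $0$ near the other set. Minkowski's inequality gives
\[
\E|(\varphi_i*\hat f)(t)-f_i(t)|^2\le C\|\varphi_i\|_1^2A^2\,2^{-2b\,\OF/\mu},\qquad i=1,2.
\]
The corresponding bound in \cite[Corollary~1]{BSE} is $\mathcal O(\OF^{-3})$. In the example simulated there, the bands are $[-20,20]$~Hz and $\pm[50,90]$~Hz, so $\mu=2/3$. With $b=4$, the gain-dithered converter recovers both components with MSE $\mathcal O(2^{-12\,\OF})$.

\section{Conclusion}\label{sec:conclusion}

A memoryless modulo ADC with a small gain dither achieves the minimax MSE for bounded bandlimited signals up to a factor independent of the bit depth and the oversampling factor. For the fixed-gain converter, an efficient decoder achieves exponential accuracy without folding information. We leave open the exact exponent of the fixed-gain converter and the existence of an efficient decoder with the accuracy of Theorem~\ref{thm:main}.

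\appendices

\section{Proof of Lemma~\ref{lem:persist}}\label{app:persist}

All constants in this appendix depend only on $\kappa$. Put $Q=\lfloor L/(1+\kappa)\rfloor\ge L/4$ and $\tilde H(x)=H(t-Qx/L)/S$. Then $\|\tilde H\|_\infty\le1$ and $|\tilde H(0)|\ge e^{-v}$, and $\tilde H$ has type at most
\[
\sigma_0=\pi\,\frac{1+\kappa/4}{1+\kappa}<\pi.
\]
In the variable $x$, the sampling instants form $Q$ disjoint progressions $\xi+\Z$ with $\xi\in[1,2)$. Fix $\sigma_0<\sigma_1<\sigma_2<\pi$.

We first build a prediction filter from a Chebyshev polynomial, as in \cite{RO}. The monic Chebyshev polynomial $T_j$ of the interval $[2\cos\sigma_2,2]$ has maximum modulus $2\sin^{2j}(\sigma_2/2)$ there. Fix $j$ so that this is at most $1/2$. The real polynomial $G_0(z)=z^jT_j(z+1/z)$ then satisfies $G_0(0)=1$ and $|G_0(e^{i\omega})|\le1/2$ for $|\omega|\le\sigma_2$.

A polynomial $\sum g_jz^j$ acts on $\mathcal B_{\sigma_1}$ by $F\mapsto\sum g_jF(\cdot+j)$. Let $\chi$ be smooth, equal to $1$ near $[-\sigma_1,\sigma_1]$ and supported in $[-\sigma_2,\sigma_2]$. Then $G_0^l$ acts by convolution with a kernel whose Fourier transform is $\chi(\omega)G_0(e^{i\omega})^l$. This transform and its derivative are $\mathcal O(l2^{-l})$ in $L^2$, so the kernel is $\mathcal O(l2^{-l})$ in $L^1$. Fix an even $l$ for which $G=G_0^l$ acts with norm at most $1/e$. Let $D$ be the degree of $G$ and $\Gamma$ the sum of the moduli of its coefficients.

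Put $k=\lceil4v\rceil$ and $n_*=(D+2)k$, and write $G^k=\sum_{j=0}^{Dk}g_jz^j$. Choose $\vartheta\in(0,1)$ so small that $\vartheta\le\sigma_1-\sigma_0$ and $(e(D+2)/\vartheta)^\vartheta\le e^{1/2}$. For one progression, let
\[
\mathcal J=\{0\le j\le Dk:\ |\tilde H(\xi+j)|\ge(e\Gamma)^{-k}\}.
\]
We claim that $\nu=|\mathcal J|>\vartheta k$. Suppose not, and define
\[
\Pi(x)=\prod_{j\in\mathcal J}\frac{\sin\big(\pi(\xi+j-x)/(2n_*)\big)}{\sin\big(\pi(\xi+j)/(2n_*)\big)}.
\]
This function equals $1$ at $0$, vanishes on $\xi+\mathcal J$ and has type at most $\vartheta$. The denominator with index $j$ is at least $(j+1)/n_*$. Hence
\[
\|\Pi\|_\infty\le\frac{n_*^\nu}{\nu!}\le\Big(\frac{e(D+2)}{\vartheta}\Big)^{\vartheta k}\le e^{k/2}.
\]
The function $F(x)=(\Pi(x)\tilde H(x)-\tilde H(0))/x$ lies in $\mathcal B_{\sigma_1}$, and $\|F\|_\infty\le\pi e^{k/2}$ by Bernstein's inequality. We have
\[
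\tilde H(0)\sum_j\frac{g_j}{\xi+j}=\sum_{j\notin\mathcal J}g_j\frac{(\Pi\tilde H)(\xi+j)}{\xi+j}-\sum_jg_jF(\xi+j).
\]
The first sum on the right has modulus at most $\Gamma^ke^{k/2}(e\Gamma)^{-k}=e^{-k/2}$. The second has modulus at most $e^{-k}\|F\|_\infty\le\pi e^{-k/2}$. On $[0,1]$ we have $G\ge0$ and $G(z)\ge1-Cz$, so
\[
\sum_j\frac{g_j}{\xi+j}=\int_0^1z^{\xi-1}G(z)^k\,dz\ge\int_0^1zG(z)^k\,dz\ge\frac c{k^2}.
\]
It follows that $e^{-v}\le Ck^2e^{-k/2}\le Ck^2e^{-2v}$, which is false for large $v$. This proves the claim.

The $Q$ progressions together supply at least $Q\vartheta k\ge\vartheta vL$ instants. They precede $t$ by at most $Dk+2$, and $|H|\ge S(e\Gamma)^{-k}$ at each of them. The lemma follows with $c_0=\vartheta$ and $B$ large enough.\hfill$\square$

\section{Two Auxiliary Estimates}\label{app:aux}

Here and in Appendix~\ref{app:main}, the positive constants $c$, $C$, $c_i$ and $C_i$ depend only on $\kappa$, $\alpha$ and $\Omega$.

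Fix $f$, and let $U_n$ be the fractional part of $\gamma_nf[n]/\Delta+\delta_n$. It is uniform on $[0,1)$ and independent of $\gamma_n$. To a candidate $g$ we associate its \emph{error} $h=(g-f)/\eta$, and we say that $h$ passes if $g$ does. Since $\gamma_n\le2$, a passing error satisfies
\begin{equation}\label{eq:Z}
h(t_n)\in Z_n:=\big\{x:\ \gamma_nx/L+U_n\in[-2/L,\,1+2/L]+M\Z\big\}\qquad\text{for }|t_n|\le a^3.
\end{equation}
The random sets $Z_n$ are independent and identically distributed. Put
\[
p(x)=\Pr\{\dist(x,Z_n)\le1\},\qquad X=L^2M/\alpha.
\]

\begin{lemma}\label{lem:collision}
If $L\ge1+\kappa$, $a$ is large enough and $L/(1+\kappa/2)\le\ell\le L/\mu$, then
\[
p(x)^\ell\le C_1\Big(e^{-|x|/10}+M^{-\ell}+\frac{e^{-c_1a}}X\mathbf 1_{\{|x|\le X\}}\Big)\qquad\text{for all }x\in\R.
\]
\end{lemma}

\begin{proof}
Write $\|y\|=\dist(y,M\Z)$ and $\phi(y)=\Pr\{y+U_n\in[-4/L,1+4/L]+M\Z\}$. Then $p(x)\le\E\phi(\gamma_nx/L)$. The function $\phi$ has period $M$, vanishes for $\|y\|>5$, and satisfies
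\begin{equation}\label{eq:phi}
\phi(y)\le(1-\|y\|)_++\frac8L,\qquad\int_0^M\phi\le1+\frac8L.
\end{equation}
For $x\ne0$, the variable $\gamma_nx/L$ is uniform on an interval of length $w=\alpha|x|/L$. At most $w/M+1$ periods cover this interval, so
\begin{equation}\label{eq:avg}
p(x)\le\frac{1+8/L}{M}\Big(1+\frac{LM}{\alpha|x|}\Big).
\end{equation}

\emph{Case $|x|\le LM/4$.} Here $\|\gamma_nx/L\|\ge|x|/L$. Thus $p(x)=0$ if $|x|>5L$, and otherwise $p(x)\le1-|x|/(5L)+8/L$. In both cases $p(x)^\ell\le p(x)^{L/2}\le e^{4-|x|/10}$.

\emph{Case $|x|\ge X$.} By \eqref{eq:avg}, $p(x)^\ell\le e^{9/\mu}M^{-\ell}$.

\emph{Case $LM/4<|x|<X$.} Since $L\le2a$, it suffices to show that $Mp(x)^\ell\le Ce^{-ca}$. By \eqref{eq:avg}, $p(x)\le45/(\alpha M)$. Also $\ell-1\ge c'L$, where $c'=(1+\kappa/2)^{-1}-(1+\kappa)^{-1}>0$. If $M$ exceeds a constant $M_0$, then
\[
Mp(x)^\ell\le(45/\alpha)^{L/\mu}M^{-c'L}\le M^{-c'L/2}=e^{-c'\mu a/2}.
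\]
If $M\le M_0$, then $L\ge\mu a/\ln M_0$ is large. Since $w\ge\alpha/2$, the event $\|\gamma_nx/L\|<\alpha/20$ has probability at most $(\alpha/10)(1/M+1/w)\le1/4$. By \eqref{eq:phi}, $p(x)\le1-3\alpha/80+8/L\le1-\alpha/40$. Hence $Mp(x)^\ell\le M_0e^{-\alpha L/80}\le Ce^{-ca}$.
\end{proof}

The second estimate uses three classical facts.
\begin{itemize}
\item \emph{M. Riesz's lemma} \cite[Ch.~5]{BE}. If a real $2\pi$-periodic trigonometric polynomial $u$ of degree at most $D$ attains its maximum modulus at $x_0$, then $|u(x)|\ge\|u\|_\infty\cos(D(x-x_0))$ whenever $D|x-x_0|\le\pi/2$.
\item \emph{Vaaler's theorem} \cite{Vaa}. Every section of $[-\frac12,\frac12]^N$ by a $d$-dimensional linear subspace has $d$-dimensional volume at least $1$.
\item \emph{The Brascamp--Lieb inequality in Ball's form} \cite{Ball}. If unit vectors $\mathbf e_n\in\R^d$ satisfy $\sum_n\mathbf e_n\mathbf e_n^T=\ell\,\mathbf I$, then $\int_{\R^d}\prod_n\phi_n(\langle u,\mathbf e_n\rangle)\,du\le\prod_n\|\phi_n\|_{L^\ell(\R)}$ for all measurable $\phi_n\ge0$.
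\end{itemize}
Let $P>0$, and let $\mathcal K=-\mathcal K\subset\{-D,\dots,D\}$ have $d\ge1$ elements. Let $\mathcal T$ be the $d$-dimensional space of real trigonometric polynomials with frequencies $2\pi j/P$, $j\in\mathcal K$. Give it the Euclidean norm $|u|^2=(d/P)\int_0^Pu^2$ and the corresponding volume. Put $c_{\mathcal T}=\sqrt{d/(2D+1)}$.

\begin{lemma}\label{lem:volume}
(i) For every $\rho>0$, $\vol\{u\in\mathcal T:\|u\|_\infty\le\rho\}\ge(c_{\mathcal T}\rho)^d$.

(ii) Suppose that $N=LP$ is an integer larger than $2D$. Put $\ell=N/d$, and let $n$ range over $N$ consecutive indices. Let $\mathcal X\subset\R^N$ be a finite deterministic set, each of whose members is coordinatewise within $1/6$ of $(u(t_n))_n$ for some $u\in\mathcal T$. Let $(F_n,F_n^*)$ be independent pairs of nonnegative random functions such that $F_n(y')\le F_n^*(y)$ whenever $|y-y'|\le1/3$. Then
\[
\E\max_{\mathbf x\in\mathcal X}\prod_nF_n(x_n)\le(6/c_{\mathcal T})^d\prod_n\|\E F_n^*\|_{L^\ell(\R)}.
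\]
\end{lemma}

\begin{proof}
Evaluation at $t$ is the inner product with the unit vector $\mathbf e_t=d^{-1}\sum_{j\in\mathcal K}e^{2\pi ij(\cdot-t)/P}$. For any $N'>2D$ equally spaced points of a period,
\begin{equation}\label{eq:tight}
\sum_tu(t)^2=\frac{N'}d\,|u|^2.
\end{equation}

For (i), take $N'=4D+2$. By Riesz's lemma, $\|u\|_\infty\le\rho$ whenever all $N'$ samples have modulus at most $\rho/\sqrt2$. By \eqref{eq:tight} and Vaaler's theorem, the set of such $u$ has volume at least $(\sqrt2\rho)^d(d/N')^{d/2}=(c_{\mathcal T}\rho)^d$.

For (ii), let $u$ approximate $\mathbf x\in\mathcal X$. Every $u'\in\mathcal T$ with $\|u'-u\|_\infty\le1/6$ satisfies $\prod_nF_n(x_n)\le\prod_nF_n^*(u'(t_n))$. By (i),
\[
\max_{\mathbf x\in\mathcal X}\prod_nF_n(x_n)\le(6/c_{\mathcal T})^d\int_{\mathcal T}\prod_nF_n^*(u'(t_n))\,du'.
\]
Take expectations and use independence. The Brascamp--Lieb inequality applies by \eqref{eq:tight} with $N'=N$.
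\end{proof}

\section{Proof of Theorem~\ref{thm:main} and the Upper Bound in Theorem~\ref{thm:multi}}\label{app:main}

Only the spacing of the instants $t_n$ is used, so it suffices to treat the interval $[0,1)$. We have $\eta=2Ae^{s-a}$. Every error $h$ therefore has spectrum in $\Omega$ and satisfies
\[
\|h\|_\infty\le R:=e^{a-s}\le e^a.
\]
Let $Y$ be the largest value of $\sup_{[0,1)}|h|$ among the passing errors. We must show that $\E Y^2$ is bounded.

The constant $s\ge1$ is chosen in Step~4, and no constant introduced before that choice depends on it. We assume that $a$ exceeds a threshold depending on $\kappa$, $\alpha$, $\Omega$ and $s$. Below this threshold the bound $Y\le e^a$ suffices.

\subsection*{Step 1: Errors of Moderate Size}

Call $t^*$ a \emph{peak of height $y$} if
\[
|h(t^*)|=e^y\qquad\text{and}\qquad|h(t)|\le\exp\big(y+|t-t^*|^{2/3}\big)\quad\text{for all }t\in\R.
\]
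For integers $j$ and $k$ with $|j|\le a^3-a$, let $\mathcal E_{j,k}$ be the event that some passing error has a peak in $[j,j+1)$ with height in $[k,k+1)$. We show that there are constants $k_0$, $c_2$ and $\beta\in(0,1/2]$ such that
\begin{equation}\label{eq:peak}
\Pr(\mathcal E_{j,k})\le\exp\big(-c_2k\min\{e^{k/2},a\}\big)\le e^{-4k}\qquad\text{for }k_0\le k\le\beta a.
\end{equation}

Following Ingham \cite{Ing}, put $V(t)=\prod_{l\ge1}\sinc(\kappa l^{-4/3}t/16)$. Then $V\in\mathcal B_{\pi\kappa/4}$, $V(0)=1$ and $|V|\le1$. The first $\lfloor(\kappa|t|/16)^{3/4}\rfloor$ factors have modulus at most $1/\pi$, so $|V(t)|\le C_2e^{-|t|^{2/3}}$ with $C_2\ge1$. At a peak as in $\mathcal E_{j,k}$, apply Lemma~\ref{lem:persist} to $H=hV(\cdot-t^*)$, with $S=C_2e^y$ and $v=k/(2B)$. For large $k$, it gives at least $ckL$ instants in $[j-k,j+k]$ at which $|h|\ge e^{k/2}$.

Next we count the possible shapes of $h$ on this interval. The function
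\[
h(t^*+z)\exp\big(i\pi z-2(-iz)^{2/3}\big)
\]
is bounded and analytic in the upper half-plane, and its modulus on $\R$ is at most $e^y$. By the Phragm\'en--Lindel\"of principle and symmetry,
\[
|h(t^*+z)|\le\exp\big(y+\pi|\operatorname{Im}z|+2|z|^{2/3}\big).
\]
For large $k$, this gives $|h(z)|\le e^{8k}$ on $|z-j|\le2k$. The $l$th Taylor coefficient of $x\mapsto h(j+kx)$ thus has modulus at most $e^{8k}2^{-l}$. Keep the first $13k$ coefficients and round them to multiples of $1/(13k)$. This yields a polynomial $\Phi$ with $|h-\Phi|\le1$ on $[j-k,j+k]$. It belongs to a fixed family of at most $(26ke^{8k}+3)^{13k}\le e^{110k^2}$ polynomials.

On $\mathcal E_{j,k}$, some member $\Phi$ of this family has at least $ckL$ instants in $[j-k,j+k]$ with $|\Phi(t_n)|\ge e^{k/2}-1$. By \eqref{eq:Z}, it also satisfies $\dist(\Phi(t_n),Z_n)\le1$ throughout that interval. For large $k$ and $a$, Lemma~\ref{lem:collision} with $\ell=L$ gives
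\[
p(x)^L\le\exp\big(-c\min\{e^{k/2},a\}\big)\qquad\text{for }|x|\ge e^{k/2}-1.
\]
Independence and a union bound now give
\[
\Pr(\mathcal E_{j,k})\le\exp\big(110k^2-2c_2k\min\{e^{k/2},a\}\big).
\]
This proves \eqref{eq:peak}, with $\beta=\min\{c_2/110,1/2\}$ and $k_0$ large enough.

Call $t$ \emph{loud} for $h$ if $|h(t)|\ge e^{\beta a}$. Call it \emph{calm} if there is no loud point within distance $a^{3/2}$. Suppose that $t$ is calm and that $|h(t)|\ge e^v$ for an integer $v\ge k_0$. Let $t^*$ maximize $|h(t')|\exp(-|t'-t|^{2/3})$ over $t'\in\R$. Since $x^{2/3}$ is subadditive, $t^*$ is a peak. Its height satisfies $v+|t^*-t|^{2/3}\le y\le a$. Hence $|t^*-t|\le y^{3/2}\le a^{3/2}$, and so $y<\beta a$.

For every unit interval $I\subset[-a^3/2,a^3/2]$, it follows from \eqref{eq:peak} that
\begin{align}
&\Pr\{\text{some passing $h$ has a calm point $t\in I$ with }|h(t)|\ge e^v\}\nonumber\\
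&\qquad\le\sum_{v\le k\le\beta a}Ck^{3/2}\exp\big(-c_2k\min\{e^{k/2},a\}\big)\le Ce^{-3v}.\label{eq:calm}
\end{align}
For $v=\lfloor2\ln a\rfloor$, the sum is at most $\exp(-ca\ln a)$. Take a union over $\mathcal O(a^3)$ unit intervals. Outside an event $\mathcal E^*$ of probability at most $e^{-3a}$, every passing error then satisfies
\begin{equation}\label{eq:small}
|h(t)|\le a^2\qquad\text{at every calm point }t\in[-a^3/2,a^3/2].
\end{equation}

\subsection*{Step 2: The Samples Near a Loud Point}

Put
\[
m=\lceil a\rceil,\qquad\theta=\frac{\mu s}{4n_\Omega a},\qquad\Lambda=\frac{2m}\theta,\qquad\text{so that}\quad\frac{a^2}s\le\Lambda\le\frac{Ca^2}s.
\]
Let $\beta'=\beta/(2B)$ and $\zeta=\frac12\min\{\beta',c_1\}$. Call a value $x$ \emph{medium} if $e^{\beta a/2}\le|x|\le e^{(1-\beta')a}$, and \emph{high} if $|x|>e^{(1-\beta')a}$. Define
\[
\psi(x)=\begin{cases}\zeta a&\text{if $x$ is medium},\\ s/2&\text{if $x$ is high},\\0&\text{otherwise}.\end{cases}
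\]
We claim that every loud point $t$ satisfies
\begin{equation}\label{eq:score}
\sum_{|t_n-t|<\Lambda/2}\psi(h(t_n))\ge c_3a^2L.
\end{equation}

Let $H=h\cdot\sinc^m(\kappa(\cdot-t)/(4m))$. At distance $4m/\kappa$ or more from $t$, we have $|H|\le e^a\pi^{-m}<1$. So $|H|$ attains its maximum $S\ge e^{\beta a}$ at a point $\tau_0$ within $4m/\kappa$ of $t$. By Lemma~\ref{lem:persist} with $v=\beta'a$, the interval $[\tau_0-a,\tau_0)$ contains at least $n_1=c_0\beta'aL$ instants at which $h$ is medium or high. The same holds for $[\tau-a,\tau)$ whenever $h(\tau)$ is high, by the lemma with $H=h$, $S=e^a$ and $v=\beta'a$.

We now iterate from $\tau_0$. If $[\tau_i-a,\tau_i)$ contains at least $n_1/2$ medium samples, we stop. Otherwise it contains at least $n_1/2$ high samples, and we let $\tau_{i+1}$ be the earliest of their instants. The high samples found in different rounds are distinct, because they lie in the disjoint intervals $[\tau_{i+1},\tau_i)$.

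Run at most $\lfloor\Lambda/(4a)\rfloor\ge a/(8s)$ rounds. All instants involved lie within $4m/\kappa+\Lambda/4<\Lambda/2$ of $t$. If we stop in one of these rounds, the sum in \eqref{eq:score} is at least $\zeta an_1/2$. Otherwise it is at least $(a/(8s))(n_1/2)(s/2)=an_1/32$. This proves \eqref{eq:score}, with $c_3$ independent of $s$.

\subsection*{Step 3: Localization to a Run of Loud Cells}

Consider the cells $I_j=[(2j-1)\Lambda,(2j+1)\Lambda)$ for $|j|\le m$. We require $s$ to be so large that $(2m+3)\Lambda\le a^3/2$. Call a cell loud if it contains a loud point. If $I_0$ is loud, let $I_{j_-},\dots,I_{j_+}$ be the maximal run of consecutive loud cells containing it. There are at most $(m+1)^2$ possible runs.

Fix one of them, with $\nu=j_+-j_-+1$ cells. Let $J$ be the closure of their union, extended by $\Lambda/2$ on each side. No instant is within $\Lambda/2$ of more than two cells. By \eqref{eq:score}, an error with this run satisfies
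\begin{equation}\label{eq:total}
\sum_{t_n\in J}\psi(h(t_n))\ge\tfrac12c_3\nu a^2L.
\end{equation}

Let $\varphi$ be the probability density proportional to $\sinc^{2m}(t/\Lambda)$, and put $W=\mathbf 1_J*\varphi$. Then $W\in\mathcal B_{\pi\theta}\cap L^1$ and $0\le W\le1$. We have $\int\sinc^{2m}\ge1/m$ for large $m$. Also, $|\sinc x|\le e^{-x^2}$ for $|x|\le1$ and $|\sinc x|\le1/(\pi|x|)$ for $|x|\ge1$. Writing $y=\dist(t,J)/\Lambda$, we have $W(t)\le m\int_y^\infty\sinc^{2m}$ outside $J$. Therefore
\begin{equation}\label{eq:W}
W\ge\tfrac13\ \text{ on }J,\qquad W(t)\le a^{-2}\ \text{ for }y\ge a^{-1/3},\qquad W(t)\le e^{-2m}y^{-2}\ \text{ for }y\ge1.
\end{equation}
The first bound holds because, for $t\in J$, the interval $J$ contains $[t,t+\Lambda]$ or $[t-\Lambda,t]$.

Put $N=\lceil(|J|+2\Lambda)L\rceil$ and $P=N/L$. From now on, $t_n$ ranges over the $N$ instants in $[\min J-\Lambda,\min J-\Lambda+P)$. For any error $h$, let
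\[
x_n=h(t_n)W(t_n),\qquad u(t)=\sum_{l\in\Z}(hW)(t+lP).
\]
Since $\dist(t_n+lP,J)\ge|l|\Lambda$, the bounds \eqref{eq:W} give $|x_n-u(t_n)|\le4Re^{-2m}\le1/6$.

The Fourier coefficients of $u$ are samples of the Fourier transform of $hW$, divided by $P$. Hence $u\in\mathcal T$, where
\[
\mathcal K=\{j\in\Z:\ 2\pi j/P\in\Omega+[-\pi\theta,\pi\theta]\},\qquad D=\lfloor(1+\theta)P/2\rfloor.
\]
For large $a$, we have $2D<N$ and the enlarged intervals of $\Omega$ are disjoint. Thus $|d-(\mu+n_\Omega\theta)P|\le n_\Omega\le n_\Omega\theta P$, that is,
\[
\mu P\le d\le\mu P\Big(1+\frac s{2a}\Big).
\]
It follows that $c_{\mathcal T}^2\ge\mu/3$, that $d\le C\nu\Lambda$, and that $\ell=N/d$ lies in the range of Lemma~\ref{lem:collision}. Moreover,
\begin{equation}\label{eq:Ml}
M^{-\ell}\le\exp\Big(-\frac a{1+s/(2a)}\Big)\le e^{s/2-a}.
\end{equation}

It remains to bound $x_n$ for $t_n\notin J$. There are at most $2\Lambda L+2$ such instants. Let $h$ have the given run and satisfy \eqref{eq:small}.

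If $j_-=-m$ or $j_+=m$, then $\nu>a$, and we use $|x_n|\le K_n:=e^a$. Otherwise, neither cell adjacent to the run is loud. Since $\Lambda/2>a^{3/2}$, every point outside $J$ and within distance $\Lambda$ of it is calm. By \eqref{eq:small} and \eqref{eq:W}, we then have $|x_n|\le K_n$, where $K_n=a^2$ if $\dist(t_n,J)\le a^{-1/3}\Lambda$ and $K_n=1$ otherwise.

In both cases $K_n$ depends only on the run. Since $\ell\ge L/2$,
\begin{equation}\label{eq:margin}
\frac1\ell\sum_{t_n\notin J}\ln K_n\le C\nu\Lambda.
\end{equation}

\subsection*{Step 4: The Probability of a Run}

Put $\psi^*(x)=\max_{|x'-x|\le1}\psi(x')$. We first check that
\begin{equation}\label{eq:int}
\int_{|x|\le R+1}p(x)^\ell e^{\psi^*(x)}\,dx\le C,
\end{equation}
with $C$ independent of $s$. Apply Lemma~\ref{lem:collision} and \eqref{eq:Ml} on three ranges.
\begin{itemize}
\item Where $|x|<e^{\beta a/2}-1$, we have $\psi^*=0$. The contribution is at most $C_1(20+4+2)$.
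\item Where $e^{\beta a/2}-1\le|x|\le e^{(1-\beta')a}+1$, we have $\psi^*\le\zeta a$. The contribution is at most
\[
Ce^{\zeta a}\big(\exp(-e^{\beta a/2}/10)+e^{s/2-\beta'a}+e^{-c_1a}\big),
\]
which is below $1$ for large $a$.
\item On the remaining range, $\psi^*=s/2$. For large $a$, the contribution is at most $2C_1(R+1)e^{s-a}+1\le4C_1+1$.
\end{itemize}

We apply Lemma~\ref{lem:volume}(ii), with $\mathcal X$ the set of vectors $(x_n)$ arising from all the candidates. For $t_n\in J$, put $w_n=W(t_n)\in[1/3,1]$ and define
\begin{align*}
F_n(w_nx)&=\mathbf 1\{x\in Z_n,\ |x|\le R\}\,e^{\psi(x)/\ell},\\
F_n^*(w_nx)&=\mathbf 1\{\dist(x,Z_n)\le1,\ |x|\le R+1\}\,e^{\psi^*(x)/\ell}.
\end{align*}
For $t_n\notin J$, let $F_n$ and $F_n^*$ be the indicators of $[-K_n,K_n]$ and $[-2K_n,2K_n]$. The integral $\int(\E F_n^*)^\ell$ is at most $C$ in the first case, by \eqref{eq:int}, and it equals $4K_n$ in the second. Since $N/\ell=d$, the lemma and \eqref{eq:margin} give
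\[
\E\max_{\mathbf x\in\mathcal X}\prod_nF_n(x_n)\le C^d\prod_{t_n\notin J}K_n^{1/\ell}\le e^{C\nu\Lambda}\le\exp(C_3\nu a^2/s).
\]

Suppose that a passing error has the given run and satisfies \eqref{eq:small}. By \eqref{eq:Z}, \eqref{eq:total} and $\ell\le L/\mu$, its product $\prod_nF_n(x_n)$ is at least $\exp(\mu c_3\nu a^2/2)$. We now fix $s\ge4C_3/(\mu c_3)$, large enough also for Step~3. By Markov's inequality, such an error exists with probability at most $\exp(-\mu c_3a^2/4)$. Summing over the runs and adding $\Pr(\mathcal E^*)$ gives
\[
\Pr\{I_0\text{ is loud for some passing error}\}\le(m+1)^2e^{-\mu c_3a^2/4}+e^{-3a}\le2e^{-3a}.
\]

If $I_0$ is not loud, every point of $[0,1)$ is calm. By \eqref{eq:calm},
\[
\Pr\{Y>e^v\}\le Ce^{-3v}+2e^{-3a}\le C'e^{-3v}
\]
for all integers $v$ with $k_0\le v\le a$. Since $Y\le e^a$, it follows that $\E Y^2\le C$. Multiplying by $\eta^2=4e^{2s}A^2e^{-2a}$ completes the proof.\hfill$\square$

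\section{Proof of Theorem~\ref{thm:converse} and the Lower Bound in Theorem~\ref{thm:multi}}\label{app:converse}

For large $P$, let $\mathcal K$ consist of the integers $j$ for which the interval of radius $2\pi/P^2$ about $2\pi j/P$ lies in $\Omega$. Take $D=\lfloor P/2\rfloor$. Then $d=\mu P+\mathcal O(1)$ and $c_{\mathcal T}^2\to\mu$. Draw $u$ uniformly from $\{u\in\mathcal T:\|u\|_\infty\le A\}$, independently of the shared randomness. By Lemma~\ref{lem:volume}(i), its differential entropy is at least $d\ln(c_{\mathcal T}A)$.

Put $w(t)=\sinc^2(t/P^2)$ and $f=uw$. Then $f\in\mathcal F_A(\Omega)\cap L^1$. We may assume that the supremum in the theorem, denoted $\mathcal D$, is finite. Let $\hat u$ be the orthogonal projection of $\hat f/w$ onto $\mathcal T$ in $L^2[0,P]$. Then
\[
\frac1d\E|u-\hat u|^2\le\frac{\mathcal D}{\min_{[0,P]}w^2}.
\]
Given the shared randomness, $\hat u$ is determined by at most $L(P+2T)+1$ words. This bounds its conditional mutual information with $u$. Since the Gaussian law maximizes entropy for a given second moment,
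\[
\big(L(P+2T)+1\big)\ln M\ge d\ln(c_{\mathcal T}A)-\frac d2\ln\Big(\frac{2\pi e}d\E|u-\hat u|^2\Big).
\]
Divide by $d$ and let $P\to\infty$. Since $\min_{[0,P]}w\to1$, we obtain $\mathcal D\ge\mu A^2M^{-2L/\mu}/(2\pi e)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

It suffices to find coefficients with $\tilde g_0=1$ and
\begin{equation}\label{eq:goal}
\Big|\sum_{j=0}^K\tilde g_j\big(f[n-j]+\epsilon[n-j]\big)\Big|<\lambda\qquad\text{for all }n.
\end{equation}
Indeed, if the earlier samples are correct, this sum is congruent to $y[n]+P_n$ modulo $2\lambda$. By \eqref{eq:goal} it equals $\mathcal M_\lambda(y[n]+P_n)$, so \eqref{eq:rec} is correct by induction. The remaining error is lowpass-filtered white noise, of variance $\lambda^2/(L(2^b-2)^2)$.

If $L\le1+1/b$, then $\lambda\ge650\,bA$, and \eqref{eq:goal} holds with $K=0$. Otherwise, put
\[
L'=L-1/b,\qquad\omega_0=\pi/L',\qquad r=E_b\ln2,\qquad\nu=r/\omega_0.
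\]
For $|z|<1$, using principal powers, define
\[
S(z)=(1-ze^{-i\omega_0})^{i\nu}(1-ze^{i\omega_0})^{-i\nu},\qquad G(z)=(1-2z\cos\omega_0+z^2)S(z)=\sum_{j\ge0}g_jz^j.
\]
The function $G$ is a Meixner--Pollaczek generating function. Its coefficients are real, and $g_0=1$. The filter is
\[
\tilde g_j=g_j\sinc^m(j/K),\qquad m=\lceil bL\rceil,\qquad K=\lceil mbL^2\rceil.
\]

The function $S$ is bounded in the disc. Since $\arg(1-e^{i\phi})=(\phi-\pi)/2$ for $0<\phi<2\pi$,
\[
|S(e^{i\omega})|=\begin{cases}e^{-r(L'-1)},&|\omega|<\omega_0,\\ e^r,&\omega_0<|\omega|\le\pi.\end{cases}
\]
With $r'=\nu\sin\omega_0\in[0,r]$, differentiation gives
\begin{equation}\label{eq:der}
G'=2(z-\cos\omega_0-r')S,\qquad zG'-G=(z^2-2r'z-1)S.
\end{equation}

\emph{The noise term.} By \eqref{eq:der} and Parseval's identity,
\[
|g_1|\le2+2r,\qquad\sum_{j\ge0}g_j^2\le6e^{2r},\qquad\sum_{j\ge0}(j-1)^2g_j^2\le(2+4r^2)e^{2r}.
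\]
For $b\in\{4,5\}$ we have $r=(\ln2)/10$. The Cauchy--Schwarz inequality gives
\[
\|g\|_1\le3+2r+\frac\pi{\sqrt6}\sqrt{(2+4r^2)e^{2r}-1}<4.62\le0.33\,(2^b-2).
\]
For $b\ge6$ we have $e^r=2^{b-4}/\sqrt b$ and $12+24r^2\le24(b\ln2)^2$. Carlson's inequality \cite{Car} states that $(\sum_{l\ge1}|x_l|)^4\le\pi^2\sum x_l^2\sum l^2x_l^2$. Applied to $x_l=g_{l+1}$, it gives
\[
\|g\|_1\le3+2r+\sqrt\pi\,e^r(12+24r^2)^{1/4}\le3+2r+0.205\cdot2^b\le0.33\,(2^b-2).
\]
Since $|\tilde g_j|\le|g_j|$, the bound \eqref{eq:noise} shows that the noise contributes at most $0.99\lambda$ to \eqref{eq:goal}.

\emph{The signal term.} Fix $n$, and let $x_j=\sinc^m(j/K)f[n-j]$ for $j\in\Z$. This sequence is square summable and bounded by $A$. Its spectrum lies in $[-\omega_0,\omega_0]$, because $\pi/L+\pi m/K\le\omega_0$. By Parseval's identity, $\sum_{j\ge0}g_jx_j=\sum_{j\in\Z}g_j^\circ x_j$, where the $g_j^\circ$ are the Fourier coefficients of $G(e^{i\omega})\mathbf 1_{\{|\omega|\le\omega_0\}}$.

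This last function is Lipschitz, since $G$ vanishes at the band edges. Its modulus is at most $4e^{-r(L'-1)}$, and by \eqref{eq:der} its derivative has modulus at most $(4+2r)e^{-r(L'-1)}$. The Cauchy--Schwarz inequality and $r\le b\ln2$ give
\[
\sum_j|g_j^\circ|\le\Big(4+\frac\pi{\sqrt3}(4+2r)\Big)e^{-r(L'-1)}\le12b\,2^{-E_b(L-1)}.
\]
The omitted terms satisfy $\sum_{j>K}|g_jx_j|\le\pi^{-m}\|g\|_1A\le2^{-b(L-1)}A$. Thus the signal contributes at most
\[
(12b+1)A\,2^{-E_b(L-1)}<\lambda/100
\]
to \eqref{eq:goal}. Together with the noise bound, this proves \eqref{eq:goal}.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{BKR} A. Bhandari, F. Krahmer, and R. Raskar, ``On unlimited sampling and reconstruction,'' \emph{IEEE Trans. Signal Process.}, vol.~69, pp.~3827--3839, 2021.
\bibitem{RO} E. Romanov and O. Ordentlich, ``Above the Nyquist rate, modulo folding does not hurt,'' \emph{IEEE Signal Process. Lett.}, vol.~26, no.~8, pp.~1167--1171, 2019.
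\bibitem{RS} J. L. Romero and I. Shafkulovska, ``Stability in unlimited sampling,'' arXiv:2603.24425, 2026.
\bibitem{BSE} N. I. Bernardo, S. B. Shah, and Y. C. Eldar, ``Modulo sampling: Performance guarantees in the presence of quantization,'' arXiv:2501.01506, 2025.
\bibitem{Yan} W. Yan, Z. Li, L. Gan, H. Liu, and G. Li, ``Difference-based recovery for modulo sampling: Tightened bounds and robustness guarantees,'' arXiv:2509.12971, 2025.
\bibitem{Ord} O. Ordentlich, G. Tabak, P. K. Hanumolu, A. C. Singer, and G. W. Wornell, ``A modulo-based architecture for analog-to-digital conversion,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~12, no.~5, pp.~825--840, 2018.
\bibitem{Bou} P. T. Boufounos, ``Universal rate-efficient scalar quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~3, pp.~1861--1872, 2012.
\bibitem{TV} N. T. Thao and M. Vetterli, ``Deterministic analysis of oversampled A/D conversion and decoding improvement based on consistent estimates,'' \emph{IEEE Trans. Signal Process.}, vol.~42, no.~3, pp.~519--531, 1994.
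\bibitem{GS} R. M. Gray and T. G. Stockham, ``Dithered quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~805--812, 1993.
\bibitem{Pei} R. Peierls, ``On Ising's model of ferromagnetism,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~32, pp.~477--481, 1936.
\bibitem{Gun} C. S. G\"unt\"urk, ``One-bit sigma-delta quantization with exponential accuracy,'' \emph{Comm. Pure Appl. Math.}, vol.~56, pp.~1608--1630, 2003.
\bibitem{DGK} P. Deift, C. S. G\"unt\"urk, and F. Krahmer, ``An optimal family of exponentially accurate one-bit sigma-delta quantization schemes,'' \emph{Comm. Pure Appl. Math.}, vol.~64, pp.~883--919, 2011.
\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{Vaa} J. D. Vaaler, ``A geometric inequality with applications to linear forms,'' \emph{Pacific J. Math.}, vol.~83, pp.~543--553, 1979.
\bibitem{Ball} K. Ball, ``Volumes of sections of cubes and related problems,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol.~1376. Springer, 1989, pp.~251--260.
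\bibitem{Ing} A. E. Ingham, ``A note on Fourier transforms,'' \emph{J. London Math. Soc.}, vol.~9, pp.~29--32, 1934.
\bibitem{Car} F. Carlson, ``Une in\'egalit\'e,'' \emph{Ark. Mat. Astr. Fys.}, vol.~25B, no.~1, 1934.
\end{thebibliography}
\end{document}
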